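# Finite versus Infinite Automata: Mixed Dominant Strategies against Countably Many Forgiving Opponents

Claude

*Autonomous unpublished manuscript*

Gilboa and Samet showed that in a repeated game one strategy is a best reply to all connected finite automata. We show that finiteness can be dropped if the rational player may randomize and is concerned with the lower limit of his expected average payoffs. He then has a dominant strategy against every countable family of connected automata, finite or infinite, however long they take to forgive. The strategy is computable if the family is effectively listed and his payoffs are rational. For countable families of opponents that have a long-run value after every possible history, we give a necessary and sufficient condition for a dominant strategy to exist. Examples show that neither randomization nor countability can be dispensed with.

## 1. Introduction

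A player who does not know his opponent's strategy has to experiment, and his experiments may be held against him. Gilboa and Samet (1989) proved that this costs nothing in the long run when the opponent is a finite automaton that is connected, in the sense that each state can be reached from every other. Finiteness does two things in their proof. It makes the set of opponents countable, and it bounds the time needed to undo an experiment.

Later work has enlarged the set of opponents but has kept a bound of the second kind. Even-Dar, Kakade, and Mansour (2005) treat finite connected systems with random hidden transitions. De Farias and Megiddo (2006) and Liu *et al.* (2026) study opponents on whom the effect of the past fades at a uniform rate.

The closest results are those of Ryabko and Hutter (2008). They attain the optimal average payoff almost surely against any countable family of "value-stable" opponents, for which the damage done in $t$ stages can be repaired at a cost of $o(t)$. They show that $o(t)$ cannot be replaced by $O(t)$, and without such a bound they optimize only the upper limit of the averages. Leike *et al.* (2016) obtain sublinear expected regret for countable families, again assuming recovery within a horizon of $o(t)$.

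We show that for the lower limit of expected average payoffs no bound on recovery is needed. The opponent may carry a counter, a stack, or a tape, and the time needed to appease him may grow at any rate. It suffices that he belong to a known countable family and that no history do permanent damage. We also prove a converse for opponents whose long-run values exist: a dominant strategy is available exactly when some restriction on the player's moves rules out permanent damage while leaving every value within reach.

Consider the following game $G_0$ between a borrower and a lender. Only the borrower's payoffs are shown.

| | refuse | lend | give |
|---|---|---|---|
| **borrow** | 0 | 1/2 | 1 |
| **repay** | 0 | 1/2 | 1 |

The lender $K_0$ lends at the first stage and after "borrow," and refuses after "repay." For $m\ge1$, the lender $K_m$ also keeps track of the debt. This starts at 0, rises by one with each borrowing, and falls by one with each repayment, down to a floor of $-m$. At the floor $K_m$ gives, and elsewhere he acts like $K_0$. All these automata are connected.

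A pure strategy that discovers every $K_m$ must, when facing $K_0$, clear the whole debt infinitely often. Each time, the average payoff falls to about $1/4$, whereas constant borrowing yields $1/2$. So no pure strategy is dominant. This is essentially Ryabko and Hutter's counterexample.

Suppose, however, that the date of the $e$th clearing is drawn by lot from $2^e$ widely separated dates. Every play against $K_0$ still contains infinitely many bad periods, but a given distant horizon is very unlikely to fall in one of them. Our proof combines this device with a rule for experimenting that makes the player's forecasts accurate over periods far longer than his entire past. The rule ties the probability of an experiment to the information it is expected to yield. That idea is taken from Cohen, Catt, and Hutter (2019), who use it for a discounted criterion, and its analysis is a merging argument in the tradition of Blackwell and Dubins (1962).

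Section 2 gives the model and the theorems, Section 3 proves them, and Section 4 discusses extensions.

## 2. Framework and Results

Players $a$ and $r$ have finite action sets $S_a$ and $S_r$. Player $r$'s stage payoff is $u:S_a\times S_r\to[0,1]$. A *history* is a finite sequence of action pairs, and $\circ$ denotes concatenation. A *strategy* assigns a lottery over the player's actions to each history. By Kuhn's theorem, a randomized procedure for choosing moves defines such a strategy.

Let $\bar u_T$ be Player $r$'s average payoff in the first $T$ stages. For strategies $\alpha$ of Player $a$ and $\sigma$ of Player $r$, let $\gamma_T(\alpha,\sigma\mid h)$ be the expectation of $\bar u_T$ when play begins with $h$ and then follows $\alpha$ and $\sigma$. We omit $h$ when it is empty. Put
$$\pi(\alpha,\sigma)=\liminf_{T}\gamma_T(\alpha,\sigma),\qquad v(\alpha,h)=\sup_\sigma\,\liminf_T\gamma_T(\alpha,\sigma\mid h).$$
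For pure strategies, $\pi$ is the payoff used by Gilboa and Samet.

We call $\sigma$ a *best reply* to $\alpha$ if $\pi(\alpha,\sigma)=v(\alpha)$, and *dominant* against a family if it is a best reply to every member. We call it *pathwise optimal* against $\alpha$ if $\liminf\bar u_T\ge v(\alpha)$ almost surely. By Fatou's lemma, a pathwise optimal strategy is a best reply.

Let $\alpha[h]$ be the product of the probabilities that $\alpha$ assigns to Player $a$'s moves in $h$. The history is *possible* under $\alpha$ if $\alpha[h]>0$. The strategy $\alpha$ is *forgiving* if $v(\alpha,h)=v(\alpha)$ for every possible $h$.

An *automaton* $A=(Q,q_0,\delta,\lambda)$ has a finite or countably infinite set of states $Q$, an initial state $q_0$, a transition function $\delta:Q\times S_r\to Q$, and a behavior function $\lambda:Q\to S_a$. We discard states that cannot be reached from $q_0$, and identify $A$ with the pure strategy it plays. It is *connected* if from every state some sequence of moves leads to $q_0$. Its *return distance* $d_A(N)$ is then the largest number of moves needed to do so from a state reached within $N$ moves of $q_0$.

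An automaton is *computable* if its states are natural numbers and $\delta$ and $\lambda$ are computable. A list $A_1,A_2,\dots$ is *effective* if the initial states and these functions are computable uniformly in the index. A strategy is computable if its probabilities can be computed to any precision. In all assertions about computability we assume that $u$ takes rational values.

**THEOREM A.** *In every game, Player $r$ has a dominant strategy against any countable family of forgiving strategies. In particular, he has one against any countable family of connected automata, finite or infinite. Against an effective list of connected automata he has a computable dominant strategy.*

The forgiving strategies may be random, and their average payoffs need not converge.

The last assertion applies, for instance, to all connected deterministic pushdown automata that make one transition per stage. The configurations reachable from a given one, and those leading to it, form effectively regular sets (Esparza *et al.*, 2000). Connectedness is therefore decidable for these machines, and the connected ones can be effectively listed.

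We turn to opponents who need not forgive. A *rule* $R$ assigns to each history $h$ a nonempty set $R(h)\subseteq S_r$ of permitted moves. The *free rule* permits everything. A strategy *obeys* $R$ if it uses only permitted moves, and a history is *permitted* if all of Player $r$'s moves in it are. Define $v_R$ as we defined $v$, but with the supremum taken over strategies that obey $R$.

The rule is *safe* for $\alpha$ if, at every permitted history $h$ that is possible under $\alpha$,

(S1) $\ \sum_{b\in S_a}\alpha(h)(b)\,v(\alpha,h\circ(b,s))=v(\alpha,h)$ for every $s\in R(h)$;

(S2) $\ v_R(\alpha,h)=v(\alpha,h)$.

Thus permitted moves preserve the value, and a player who knows $\alpha$ needs no other moves to approach it. Call $\alpha$ *regular* if, at every possible $h$, the number $v(\alpha,h)$ is unchanged when $\liminf$ is replaced by $\limsup$ in its definition. Every finite automaton, connected or not, is regular, since both numbers equal the best mean payoff of a cycle that can still be reached.

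**THEOREM B.** *A countable family of regular strategies admits a dominant strategy if and only if some rule is safe for all its members. The condition is sufficient even without regularity.*

Once the rule is given, the condition concerns one known opponent at a time. It requires neither that opponents be distinguishable nor that any limit be approached at a particular speed.

The computable connected automata form a countable family, so Theorem A applies to them. The next result identifies the computing power that this requires. An oracle is *high* if it computes a function that eventually exceeds every computable function. By Martin (1966), this holds exactly when its Turing jump computes $\emptyset''$. The halting problem is high, and no computable set is.

**THEOREM C.** *In every game with rational payoffs, every high oracle computes a strategy that is dominant against all computable connected automata. In $G_0$, every oracle that computes such a strategy is high.*

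Adleman and Blum (1991) found the same condition for identifying all computable functions in the limit. Here it comes from the timing of experiments.

Finally, we locate the points at which randomization and countability become necessary.

**THEOREM D.** (a) *Against a countable family of connected automata, each with $d_A(N)=o(N)$, there is a pure dominant strategy under which $\bar u_T$ converges. It is computable if the family is effectively listed. In $G_0$, for every $\kappa>0$, there is an effective list of connected automata with $\limsup d_A(N)/N\le\kappa$ such that no strategy is pathwise optimal against all of them. In particular, no pure strategy is dominant against this list.*

(b) *Let $k=|S_r|\ge2$. One strategy, computable if payoffs are rational, is pathwise optimal against all connected automata with $\limsup d_A(N)/\log_kN<1$. In $G_0$, no strategy is dominant against all connected automata with $\limsup d_A(N)/\log_kN\le1$.*

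Apart from computability, part (a) is essentially due to Ryabko and Hutter. It contains the Gilboa–Samet theorem, except for the convergence of Player $a$'s average payoff, which we do not assert. It also shows that Theorem A would be false with pure strategies or with pathwise optimality. The random restarts used in part (b) follow Even-Dar, Kakade, and Mansour (2005) and Feige, Koren, and Tennenholtz (2017).

## 3. Proofs of the Theorems

**3.1. Proof of Theorem A.** We work with an arbitrary rule $R$, since Theorem B will need this generality.

*Dates* are integers $1\le t_1<t_2<\cdots$. They *suit* $\alpha$ if, for every $\varepsilon>0$ and all large $n$, the following holds: after each possible history $h$ of length $t_n$, some strategy $\tau$ obeying $R$ satisfies
$$\gamma_T(\alpha,\tau\mid h)\ge v_R(\alpha,h)-\varepsilon\qquad\text{for all }T\ge t_{n+1}.$$

**LEMMA 1.** (i) *For every $s\in R(h)$,*
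$$v_R(\alpha,h)\ge\sum_b\alpha(h)(b)\,v_R(\alpha,h\circ(b,s)).$$

(ii) *For any strategies $\alpha_1,\alpha_2,\dots$ there are dates that suit all of them.*

(iii) *A connected automaton $A$ is forgiving. Under the free rule, it is suited by any dates such that $t_{n+1}\ge n(t_n+d_A(t_n))$ for all large $n$.*

*Proof.* (i) Play $s$, and continue almost optimally after each $b$. The lower limit of a finite sum is at least the sum of the lower limits.

(ii) Suppose $t_n$ has been chosen. There are finitely many pairs $(i,h)$ with $i\le n$ and $h$ of length $t_n$. For each, choose a strategy obeying $R$ whose lower limit exceeds $v_R(\alpha_i,h)-1/n$. Take $t_{n+1}>t_n$ so large that all these strategies exceed their bounds at every $T\ge t_{n+1}$.

(iii) Finitely many stages do not affect a lower limit of averages. Hence $v(A,h)$ depends only on the current state, and is at least the value at any state accessible from it. All states therefore have the same value.

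Choose $\tau$ and $L$ such that $\gamma_T(A,\tau)\ge v(A)-\varepsilon/2$ for all $T\ge L$. After a history of length $t_n$, return to $q_0$ by a shortest route and start $\tau$ afresh. For large $n$, the return is complete at a stage $m\le t_{n+1}/n$, and $t_{n+1}-m\ge L$. At every $T\ge t_{n+1}$ the expected average is then at least $v(A)-\varepsilon/2-1/n$. ∎

*The strategy.* Fix a list $\alpha_1,\alpha_2,\dots$, with repetitions allowed, and a sequence of dates. We define a strategy $\sigma^*$ obeying $R$.

Draw independent integers $N_1,N_2,\dots$, with $N_e$ uniform on $\{2^e,\dots,2^{e+1}-1\}$. *Epoch* $e$ consists of stages $t_{N_e}+1,\dots,t_{N_{e+1}}$. Its *target horizons* are the integers $T$ with
$$t_{N_e+1}\le T\le t_{N_{e+1}}.$$
The first interval between dates in each epoch is thus left free for recovery. Before epoch 1, play any permitted moves.

Let $h^e$ be the history at the start of epoch $e$. Let $\mu_e$ be the distribution on $\{1,\dots,e\}$ proportional to $2^{-i}\alpha_i[h^e]$. If all these weights vanish, let it be concentrated at 1.

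A *plan* is a pure strategy for the epoch that obeys $R$. There are finitely many plans. Let $P_i^x$ be the distribution of play in the epoch when plan $x$ meets $\alpha_i$ after $h^e$. For a distribution $\mu$ on the indices, put
$$P_\mu^x=\sum_i\mu(i)P_i^x,\qquad D(\mu,x)=\sum_i\mu(i)\,\|P_i^x-P_\mu^x\|,$$
where $\|\cdot\|$ is half the $\ell^1$ norm. Let $\Delta_e=\max_xD(\mu_e,x)$, a number in $[0,1]$. In epoch $e$ the player acts as follows.

1. With probability $\Delta_e$ he *experiments*, using a plan that maximizes $D(\mu_e,x)$.
2. Otherwise he uses a lottery $y$ over plans that maximizes the minimum, over the target horizons $T$, of $\sum_i\mu_e(i)\gamma_T(\alpha_i,y\mid h^e)$.

Ties are broken in a fixed manner. Write $E_j$ for expectation when $\sigma^*$ meets $\alpha_j$. For a fixed $j$, let
$$\eta_e=\max_x\|P_j^x-P_{\mu_e}^x\|.$$
This is the largest forecast error over the whole epoch, including errors about plans that are not used.

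**LEMMA 2.** *For every $j$, both $E_j\Delta_e$ and $E_j\eta_e$ tend to $0$.*

*Proof.* Draw an index $\theta$ with probabilities $2^{-i}$, independently of the player's lotteries, and let $\sigma^*$ meet $\alpha_\theta$. Write $E$ for the resulting expectation. Let $\mathcal F_e$ be generated by the whole sequence $(N_1,N_2,\dots)$, by $h^e$, and by the player's choices in earlier epochs.

The posterior $p_e$ of $\theta$ given $\mathcal F_e$ is proportional to $2^{-i}\alpha_i[h^e]$. Hence
$$\zeta_e:=\|p_e-\mu_e\|=\sum_{i>e}p_e(i),\qquad E\zeta_e=2^{-e}.$$
For each $i$, the sequence $p_e(i)$ is a bounded martingale with mean $2^{-i}$. Thus $E|p_{e+1}(i)-p_e(i)|$ tends to 0 and is at most $2^{1-i}$. Summing over $i$ gives
$$E\|p_{e+1}-p_e\|\to0.\tag{1}$$

Conditionally on $\mathcal F_e$ and on the use of plan $x$, Bayes' formula shows that the expectation of $\|p_{e+1}-p_e\|$ is
$$\frac12\sum_\omega\sum_i p_e(i)\,\bigl|P_i^x(\omega)-P_{p_e}^x(\omega)\bigr|=D(p_e,x),$$
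where $\omega$ ranges over the plays of the epoch. Moreover, $|D(p_e,x)-D(\mu_e,x)|\le2\zeta_e$, since changing the weights and changing the mixture each contribute at most $\zeta_e$. Counting only experiments, we obtain
$$E\|p_{e+1}-p_e\|\ge E[\Delta_e(\Delta_e-2\zeta_e)]\ge E\Delta_e^2-2^{1-e}.$$
By (1), $E\Delta_e\to0$. Hence $E_j\Delta_e\le2^jE\Delta_e\to0$.

For $e\ge j$ we have $p_e(j)\eta_e\le\mu_e(j)\eta_e\le\Delta_e$. Since $\eta_e$ is $\mathcal F_e$-measurable,
$$2^{-j}E_j\eta_e=E[p_e(j)\eta_e]\le E\Delta_e\to0.\qquad∎$$

Let $h_t$ be the history after $t$ stages. By Lemma 1(i), $v_R(\alpha_j,h_t)$ is a bounded supermartingale when $\sigma^*$ meets $\alpha_j$. Denote its almost sure limit by $Y$.

**LEMMA 3.** *If the dates suit $\alpha_j$, then $\pi(\alpha_j,\sigma^*)\ge E_jY$.*

*Proof.* Put $Y_e=v_R(\alpha_j,h^e)$. By bounded convergence, $E_j|Y_e-Y|\to0$.

Fix $\varepsilon>0$. The dates suit $\alpha_j$ and $N_e\ge2^e$. So for all large $e$ some strategy obeying $R$, and hence some lottery over plans, yields at least $Y_e-\varepsilon$ against $\alpha_j$ at all target horizons of epoch $e$.

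For any lottery over plans and any target horizon, the expected average against $\alpha_j$ differs from the forecast based on $\mu_e$ by at most $\eta_e$. The lottery chosen in step 2 therefore yields at least $Y_e-\varepsilon-2\eta_e$ against $\alpha_j$ at all target horizons. Allowing for experiments, we have
$$E_j[\bar u_T\mid\mathcal F_e]\ge Y_e-\varepsilon-2\eta_e-\Delta_e\tag{2}$$
on the event that $T$ is a target horizon of epoch $e$.

Now fix a large $T$. Define $n$ and $m$ by $t_n<T\le t_{n+1}$ and $2^m\le n<2^{m+1}$. If $N_m<n$, then $T$ is a target horizon of epoch $m$. If $N_m>n$, it is a target horizon of epoch $m-1$. Both events belong to every $\mathcal F_e$. The remaining event, $N_m=n$, has probability $2^{-m}$. Integrating (2) over the first two events gives
$$\gamma_T(\alpha_j,\sigma^*)\ge E_jY-\varepsilon-2^{-m}-\sum_{e=m-1}^{m}E_j\bigl(|Y_e-Y|+2\eta_e+\Delta_e\bigr).$$
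As $T\to\infty$ we have $m\to\infty$, and the sum tends to 0 by Lemma 2. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

To prove the theorem, take the free rule and the dates of Lemma 1(ii). If $\alpha_j$ is forgiving, then $Y=v(\alpha_j)$ almost surely, and $\sigma^*$ is a best reply by Lemma 3. Lemma 1(iii) gives the assertion about connected automata.

For computability, suppose that $u$ is rational and the $\alpha_i$ are pure. Then $\mu_e$ and $\Delta_e$ are rational, step 1 is a finite search, and step 2 is a finite linear program. Only finitely many lotteries affect any given stage. Consequently, *under the free rule, $\sigma^*$ is computable from the list and the dates.*

For an effective list of connected automata, $d_{A_i}(N)$ is computable by breadth-first search from finitely many states. The dates
$$t_1=1,\qquad t_{n+1}=1+n\Bigl(t_n+\max_{i\le n}d_{A_i}(t_n)\Bigr)$$
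are therefore computable, and they suit every member by Lemma 1(iii). ∎

**3.2. Proof of Theorem B.** Suppose $R$ is safe for all members. Construct $\sigma^*$ for this rule, with the dates of Lemma 1(ii). Against $\alpha_j$, almost surely every history reached is possible and permitted. By (S2), $v_R(\alpha_j,h_t)=v(\alpha_j,h_t)$, and by (S1) this process is a martingale. Hence $E_jY=v(\alpha_j)$, and Lemma 3 shows that $\sigma^*$ is dominant.

Conversely, let $\sigma$ be dominant against a family of regular strategies, and let $R(h)$ be the support of $\sigma(h)$. Fix a member $\alpha$ and a length $t$. Let $P(h)$ be the probability of a history of that length under $(\alpha,\sigma)$. It is positive exactly when $h$ is possible and permitted. For $T\ge t$,
$$\gamma_T(\alpha,\sigma)=\sum_hP(h)\,\gamma_T(\alpha,\sigma\mid h).\tag{3}$$
Dominance, regularity, and Lemma 1(i) for the free rule give, in turn,
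$$v(\alpha)\le\sum_hP(h)\limsup_T\gamma_T(\alpha,\sigma\mid h)\le\sum_hP(h)\,v(\alpha,h)\le v(\alpha).$$
Equality thus holds throughout, for every $t$. Comparing lengths $t$ and $t+1$ forces equality in Lemma 1(i), for the free rule, whenever $P(h)>0$ and $s\in R(h)$. This is (S1).

Suppose that $\liminf_T\gamma_T(\alpha,\sigma\mid h)<v(\alpha,h)$ for some $h$ with $P(h)>0$. Along a subsequence realizing this lower limit, (3) and regularity give $\limsup\gamma_T(\alpha,\sigma)<v(\alpha)$, contrary to dominance. So $\sigma$ attains $v(\alpha,h)$ after every such $h$. As $\sigma$ obeys $R$, (S2) follows. ∎

**3.3. Proof of Theorem C.** Let the oracle compute a function $f$ that eventually exceeds every computable function. For each program and each integer $c\ge0$, define a pure strategy as follows. After a history of length $N$, run the program on that history for $f(N)+c$ steps. Play its output if it has produced an action, and a fixed action otherwise.

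The oracle computes this list. The list contains the strategy of every computable automaton, because the maximal running time of a total program on histories of length $N$ is a computable function of $N$.

Take $t_1=1$ and $t_{n+1}=1+n(t_n+f(t_n))$. If $A$ is computable and connected, then $d_A$ is computable, so these dates suit $A$ by Lemma 1(iii). Lemma 3 requires nothing of the other members of the list. Thus $\sigma^*$ is a best reply to $A$, and the oracle computes it.

For the converse, we associate an automaton $M(g)$ in $G_0$ with each finite or infinite sequence $g=(g_1,g_2,\dots)$ of positive integers.

- In its initial state it lends. Borrowing keeps it there, and repaying sends it into corridor 1.
- Corridor $n$ consists of $g_n$ states in which it refuses. They are traversed in order, whatever Player $r$ does. In the last of them, borrowing leads to the initial state and repaying leads into corridor $n+1$.
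- If $g$ has finite length $n$, corridor $n+1$ is replaced by a single state in which it gives. Repaying keeps it there, and borrowing leads to the initial state.

Every $M(g)$ is connected. Let $\sigma$ be dominant against all computable connected automata.

For finite $g$ the value of $M(g)$ is 1, while payoffs outside the giving state are at most $1/2$. So $\sigma$ reaches that state with probability one. Using an oracle for $\sigma$, we can therefore find a positive integer $F(g)$ such that the state is reached by stage $F(g)$ with probability greater than $0.9$.

Now let $g$ be infinite, computable, and strictly increasing. Until corridor $n+1$ is entered, play against $M(g)$ has the same distribution as play against $M(g_1,\dots,g_n)$. Suppose that $g_{n+1}\ge10F(g_1,\dots,g_n)$, and put $T=g_{n+1}$. With probability greater than $0.9$, the automaton refuses at all stages between $T/10$ and $T$. Hence $\gamma_T(M(g),\sigma)\le0.2$. But constant borrowing yields $1/2$, and $\sigma$ is a best reply. Therefore
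$$g_{n+1}<10F(g_1,\dots,g_n)\quad\text{for all large }n.\tag{4}$$

Let $f(m)$ be the maximum of $10F$ over sequences whose length and entries are at most $m$. This function is nondecreasing, and the oracle computes it.

Let $\varphi$ be any increasing computable function with $\varphi(m)>m$. Apply (4) to $g_1=1$, $g_{n+1}=\varphi(g_n)$. Since $g_n\ge n$, we get $g_{n+1}<f(g_n)$ for all large $n$. If $n$ is large and $g_n\le m<g_{n+1}$, then
$$\varphi(m)\le g_{n+2}<f(g_{n+1})\le f(f(m)).$$
Every computable function is bounded by such a $\varphi$. So $f\circ f$ eventually exceeds every computable function, and the oracle is high. ∎

**3.4. Proof of Theorem D.** A *loop* of $A$ is a nonempty word of moves leading from $q_0$ to $q_0$. Let $c^*(A)$ be the supremum of the mean payoffs of loops. Any play of length $T$ can be completed to a loop by at most $d_A(T)$ moves, so
$$T\bar u_T\le c^*(A)\,(T+d_A(T)).$$
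If $d_A(N)=o(N)$, it follows that $v(A)\le c^*(A)$ and that $\limsup\bar u_T\le c^*(A)$ on every play. For the positive assertions it is thus enough to secure $\liminf\bar u_T\ge c^*(A)$.

Both strategies below work in *windows*. Window $j\ge1$ consists of stages $t+1,\dots,2t$, where $t=2^j$. The procedure for a window is interrupted when the window ends. If it finishes earlier, the player repeats a fixed action.

(a) Enumerate the pairs $(A_n,w_n)$ consisting of a member of the family and one of its loops. Let $c_n$ be the mean payoff of that loop. In window $j$, go through the pairs $n\le j$ in nonincreasing order of $c_n$.

Skip a pair if $A_n$ is inconsistent with the history. Skip it also if $|w_n|$ plus the distance from the current state of $A_n$ to its initial state exceeds $2^{-n}t$. Otherwise follow a shortest route to that initial state and then repeat $w_n$. Pass to the next pair as soon as $A_n$ mispredicts a move.

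At any moment, the total payoff earned with pair $n$ in the window is at least $c_n$ times the number of stages spent on it, less the length of the route and of one loop. These deductions add up to at most
$$\sum_n\min\{2^{-n}t,\ d_{A_n}(2t)+|w_n|\},$$
which is $o(t)$ by dominated convergence.

Fix a pair $n$ in which $A_n$ is the actual opponent. In all late windows this pair is neither skipped nor abandoned, so only pairs with mean at least $c_n$ are used. Summing over windows gives $\liminf\bar u_T\ge c_n$. Taking the supremum over the opponent's loops proves the claim. For an effective list, every step is computable.

For the negative assertion, choose an integer $\ell\ge1/\kappa$. Take the automata $K_0,K_1,\dots$ of the Introduction, but let each repayment reduce the debt by $\ell$, subject to the floor. The automaton $K_0$ has two states. For $m\ge1$, a state of $K_m$ records the debt and the last move, and the initial state is $(0,\text{borrow})$. Repaying down to the floor and then borrowing $m$ times leads to this state. Hence $d_{K_m}(N)\le N/\ell+2m+1$.

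Suppose $\sigma$ is pathwise optimal against $K_0$. Then the frequency of repayments tends to 0 almost surely. The number of borrowings less $\ell$ times the number of repayments therefore tends to infinity. For some $m\ge1$, it stays above $-m$ forever with probability at least $1/2$. On this event $K_m$ acts exactly like $K_0$. Thus $\pi(K_m,\sigma)\le3/4$, whereas $v(K_m)=1$.

(b) Enumerate, with repetitions if necessary, all pairs $(w_n,c_n)$ of a nonempty word and a rational number in $[0,1]$, in such a way that $|w_n|\le n$. In window $j$, go through the pairs $n\le j$ in nonincreasing order of $c_n$, giving each $\lceil t/j^4\rceil$ attempts.

In an attempt, the player draws a length uniformly from $\{0,\dots,j\}$ and plays a uniformly random word of that length. He then repeats $w_n$ until some repetition has mean payoff below $c_n$. At every moment, an attempt falls short of $c_n$ per stage by a total of at most $2j$. The shortfalls in a window add up to at most $2j^2\lceil t/j^4\rceil=o(t)$.

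Let the opponent satisfy $d_A(N)\le\beta\log_kN$ for large $N$, where $\beta<1$. Fix $n$ such that $w_n$ is a loop of $A$ with mean at least $c_n$. For large $j$ we have $d_A(2t)\le j$. Whatever the past, an attempt's random word then ends at $q_0$ with probability at least $(2t)^{-\beta}/(j+1)$. When this happens for pair $n$, the attempt lasts to the end of the window.

The probability that pair $n$ is abandoned in window $j$ is therefore at most
$$\exp\left(-\frac{t\,(2t)^{-\beta}}{j^4(j+1)}\right),$$
which is summable in $j$. By the Borel–Cantelli lemma, almost surely only pairs whose number is at least $c_n$ are used in all late windows. Hence $\liminf\bar u_T\ge c_n$ almost surely. Letting $c_n$ approach $c^*(A)$ proves the claim.

For the negative assertion, put $L(s)=\lceil\log_2(Cs\log^2(s+1))\rceil$, with $C$ so large that $\sum_s2^{-L(s)}\le1/2$. Given words $w_s$ of length $L(s)$, define an automaton in $G_0$ as follows.

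It has refusing states $(s,i)$, for $s\ge1$ and $0\le i<L(s)$, and it starts at $(1,0)$. From $(s,i)$, the $(i+1)$st letter of $w_s$ leads to $(s,i+1)$, or to a giving state if that letter completes $w_s$. The other move leads to $(s+i+1,0)$. The giving state persists under repayment and leads to $(1,0)$ under borrowing. This automaton is connected, its value is 1, and
$$d_A(N)\le L(N+1)+1=(1+o(1))\log_2N.$$

Fix $\sigma$, and draw the words independently and uniformly. Until the giving state is first reached, the moves can be generated by running $\sigma$ against constant refusal, independently of the words. That state is reached only if, for some $s$, the $L(s)$ moves beginning at stage $s$ spell $w_s$. This has probability at most $1/2$. For some choice of the words, therefore, $\pi(A,\sigma)\le1/2$. ∎

## 4. Extensions and Open Questions

Lemma 3 assumes nothing about forgiveness. Against any countable family, $\sigma^*$ with suitable dates secures the expected value that remains after its own irreversible moves. Against a pure strategy, and under the free rule, this value is always at least $\min_b\max_su(b,s)$. One strategy is therefore a best reply to all the forgiving members of a countable family and secures this individually rational payoff against all its pure members.

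Player $a$ may also draw his strategy by lot from a countable family. If the members are regular, a dominant strategy is a best reply to the lottery. By Fatou's lemma it earns at least the expectation of $v(\alpha)$, and by regularity no strategy earns more.

The proofs of Theorems A and B remain valid if Player $a$'s move may depend on Player $r$'s current move. They thus apply to the general environments with finitely many actions and observations studied by Ryabko and Hutter and by Leike *et al.*

Gilboa and Samet's blackmail survives whenever the family includes the connected finite automata. Consider one that dictates a cycle giving Player $r$ more than his individually rational payoff, and that punishes long enough for each deviation to cost him a fixed amount. Under any best reply the expected frequency of deviations tends to zero, so Player $a$ collects the payoff of the cycle. This advantage does not depend on his being known to have finite memory. It is enough that he be known to choose from a countable family of forgiving strategies.

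We leave open whether a criterion like that of Theorem B exists for families whose members are not regular, and whether one exists for pathwise optimality. Theorem D(a) shows that the latter would have to take the speed of recovery into account.
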